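\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\TV}{TV}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ediv}{\varepsilon_{\mathrm{div}}}
\newcommand{\Ldx}{L^{\mathrm{div},x}}
\newcommand{\Ldt}{L^{\mathrm{div},t}}
\newcommand{\CLip}{\mathsf{C}_{\mathsf{Lip}}}
\newcommand{\Ceps}{\mathsf{C}_{\mathsf{eps}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

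\title{A Short Proof of Total Variation Rates\\ for Riemannian Flow Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riemannian flow matching generates samples on a manifold by taking geodesic Euler steps along a learned vector field. Guan, Balasubramanian and Ma (2026) bound the total variation (TV) error of this sampler by $O(h+\eps)$ on compact and on Hadamard manifolds, where $h$ is the step size and $\eps$ is the learning error. We give one short, self-contained proof for both settings. It pulls the exact density back along a single Euler step and differentiates its logarithm. Curvature enters through one Riccati equation. The proof works on every complete manifold of bounded curvature and for every step size. The constants in the original statements need two corrections, and we show by example that neither can be omitted. Apart from these corrections, our constants are no larger than the original ones.
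\end{abstract}

\section{Introduction}

Flow matching joins a base law $\pi_0$ to a data law $\pi_1$ by a path of measures $(\pi_t)$ and learns a velocity field that moves mass along this path. On a Riemannian manifold, the sampler evaluates the learned field, follows the resulting geodesic for a time $h$, and repeats. The basic question is how far its output law $\hat\pi_T$ is from $\pi_T$.

\citet{GBM}, abbreviated GBM below, answer this question in total variation. They realize the Euler scheme as the flow of an auxiliary vector field, built from parallel transport and the inverse of the Euler map. They then differentiate the TV distance between two flows by integrating over a moving domain. This requires comparison theorems in three curvature regimes, a formula for the derivative of parallel transport, and separate error estimates for the compact and Hadamard cases.

The proof given here needs none of these steps. It consists of a lemma on the Jacobian of one Euler step and a proposition on the error of that step, and Appendix~\ref{app:proof} contains all of it. It also removes the restriction on the step size, any use of the injectivity radius or of simple connectivity, and the assumption on second derivatives of the learned field.

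The inequalities of GBM are false with the constants exactly as printed. A factor of the dimension is missing from the divergence error, and a term quadratic in the derivative of the learned field is missing from the discretization error. We prove both of their theorems with these terms restored. The counterexamples in Appendix~\ref{app:examples} show that the change is forced, and they play no part in the proof.

\medskip\noindent\textbf{Related works.}
Riemannian flow matching is due to \citet{CL}. We know of no other proof of the TV rates of GBM. Their argument adapts the Euclidean interpolation method of \citet{LDG}, which \citet{LHCH} applied to stochastic interpolants. For the stochastic counterpart on manifolds, see \citet{XZNQC}.

Several ingredients of our proof have precedents. \citet{HHL} estimate $L^1$ errors of transport equations along characteristics. \citet{LWCC} follow density ratios along the trajectories of a Euclidean sampler and discard trajectories whose accumulated error is large. Our damped weight is a continuous version of that truncation, and it changes measure with no loss in the constants. Summing one-step errors by contraction of TV is standard; \citet[Proposition~D.3]{AWS} do so for Euclidean flow matching. The Riccati equation for the Jacobian of a geodesic displacement is a classical tool in optimal transport \citep[Chapter~14]{Villani}, and the covering argument for invertibility goes back to Hadamard.

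\section{Basics and Problem Formulation}

\subsection{Riemannian Geometry Basics}

Let $M$ be a connected $d$-dimensional Riemannian manifold without boundary, with Levi-Civita connection $\nabla$ and curvature tensor $R$. Densities and integrals over $M$ refer to Riemannian volume. We write $\|\cdot\|_\op$ and $\|\cdot\|_\Fr$ for the operator and Frobenius norms. The $L^q$ norm of a field of linear maps is formed with the operator norm. We use two textbook facts.
\begin{enumerate}
\item[(G1)] The variation field $Z$ of a family of geodesics satisfies the Jacobi equation $D_s^2Z+R(Z,\dot\gamma)\dot\gamma=0$ along each member $\gamma$ \citep[Theorem~10.1]{Lee}.
\item[(G2)] A proper local homeomorphism between connected manifolds is a covering map. Its number of sheets is the index of the image of the fundamental group \citep[Proposition~1.32]{Hatcher}.
\end{enumerate}
For probability measures, $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. If they have densities $f$ and $g$, this equals $\int_M(f-g)_+$. By the definition, pushing both measures forward by one measurable map cannot increase TV, and pushing them forward by a diffeomorphism preserves it.

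\subsection{Riemannian Flow Matching}

Draw $X_0\sim\pi_0$ and $X_1\sim\pi_1$ independently. Let $\pi_t$ be the law of $X_t=\Exp_{X_0}(t\Log_{X_0}X_1)$, with density $p_t$, and let $v_t(x)=\mathbb E[\dot X_t\mid X_t=x]$ be the population field. Fix a terminal time $T<1$. As in GBM, we work with classical solutions of the continuity equation: on $[0,T]\times M$, the density $p$ is $C^1$, the field $v$ is $C^2$, and
\begin{equation}\label{eq:continuity}
\partial_tp_t+\Div(p_tv_t)=0.
\end{equation}
No other property of flow matching will be used.

Let $h=T/N$ and $t_k=kh$. The learned field at time $t_k$ is a $C^1$ vector field $\hat v_k$. The sampler is
\[
x_0\sim\pi_0,\qquad x_{k+1}=\Exp_{x_k}\bigl(h\hat v_k(x_k)\bigr),\qquad 0\le k<N,
\]
and $\hat\pi_{t_k}$ denotes the law of $x_k$. The bounds involve three quantities:
\[
S=\sup_{t\le T}\|\grad\log p_t\|_{L^2(\pi_t)},\quad
\ediv=\max_k\|\Div(\hat v_k-v_{t_k})\|_{L^1(\pi_{t_k})},\quad
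H=\max_k\sup_M\|\nabla\hat v_k\|_\Fr .
\]
Here $S^2$ is the constant $L^{\mathrm{score}}$ of GBM. It is finite, for example, when $M$ is compact and $p$ is positive. GBM attach a subscript $t$ to their constants. We drop it and use bounds valid on all of $[0,T]$; Remark~\ref{rem:local} treats time-dependent bounds.

\section{Total Variation Rates: Compact Manifolds}

The following hypotheses are contained in Assumptions 1--3 of GBM.

\begin{assumption}[Geometry]\label{A:geometry}
$M$ is complete, and $\|R(u,w)w\|\le L_R\|u\|\|w\|^2$ for all $x\in M$ and $u,w\in T_xM$.
\end{assumption}

\begin{assumption}[Uniform regularity]\label{A:uniform}
On $[0,T]\times M$,
\[
\|v\|\le L^v,\quad \|\nabla v\|_\op\le L^{v,x},\quad \|\partial_tv\|\le L^{v,t},\quad
\|\grad\Div v\|\le\Ldx,\quad |\partial_t\Div v|\le\Ldt .
\]
\end{assumption}

\begin{assumption}[Uniform estimation error]\label{A:uniformerror}
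For every $k$, $\|\hat v_k-v_{t_k}\|\le\eps$ and $\|\nabla\hat v_k-\nabla v_{t_k}\|_\op\le\eps$ on $M$.
\end{assumption}

We keep the constants of GBM:
\begin{align*}
\CLip&=3SL^{v,x}L^v+SL^{v,t}+3L^v\Ldx+\Ldt+dL_R(L^v)^2,\\
\Ceps&=\sqrt2\,S+1+2SL^v+SL^{v,x}+\Ldx+2dL_RL^v .
\end{align*}

\begin{theorem}\label{thm:compact}
Under Assumptions \ref{A:geometry}--\ref{A:uniformerror}, for every step size $h=T/N$,
\begin{equation}\label{eq:compact}
\TV(\pi_T,\hat\pi_T)\le h(\CLip+6H^2)+\eps(\Ceps-1)+\ediv+\eps^2dL_R .
\end{equation}
Moreover $\ediv\le d\eps$ and $H^2\le d(L^{v,x}+\eps)^2$, so
\begin{equation}\label{eq:compact2}
\TV(\pi_T,\hat\pi_T)\le h\bigl(\CLip+12d(L^{v,x})^2\bigr)+\eps(\Ceps+d-1)+\eps^2d(L_R+12).
\end{equation}
\end{theorem}

For comparison, Theorem 1 of GBM asserts, under a restriction on $h$, that
\begin{equation}\label{eq:printed}
\TV(\pi_T,\hat\pi_T)\le h\CLip+\eps\Ceps+\eps^2(S+dL_R).
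\end{equation}
The bound \eqref{eq:compact} exceeds this in only two places. Each corresponds to a slip in the original proof.
\begin{enumerate}
\item One summand $\eps$ becomes $\ediv$. Lemma B.3 of GBM bounds the divergence error by $\eps$, but the trace of a matrix of operator norm $\eps$ can be $d\eps$. Appendix~\ref{ex:sphere} shows that \eqref{eq:printed} fails on the sphere, even if $6hH^2$ is added.
\item The term $6hH^2$ appears. Lemma C.4 of GBM omits the differential of the inverse Euler map from a chain rule. In $\mathbb R^d$, with $A=\nabla\hat v_k$, the divergence of their auxiliary field at time $t_k+s$ is $\tr[A(I+sA)^{-1}]$, whereas the lemma gives $\tr A$. Appendix~\ref{ex:torus} shows that \eqref{eq:printed} fails on the torus, even when $\ediv=0$.
\end{enumerate}
Terms of both kinds are present in the Euclidean bound of \citet[Theorem~5]{LHCH}.

\section{Total Variation Rates: Hadamard Manifolds}

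On a noncompact manifold, the population field and the learning error are controlled only on average. The next hypotheses follow from Assumptions 4--6 of GBM.

\begin{assumption}[Regularity in expectation]\label{A:mean}
For all $t\in[0,T]$,
\begin{gather*}
\|\nabla v_t\|_{L^2(\pi_t)}\le L^{v,x},\qquad \|\partial_tv_t\|_{L^2(\pi_t)}\le L^{v,t},\\
\|\grad\Div v_t\|_{L^1(\pi_t)}\le\Ldx,\qquad \|\partial_t\Div v_t\|_{L^1(\pi_t)}\le\Ldt .
\end{gather*}
\end{assumption}

\begin{assumption}[Learned field]\label{A:learned}
$H<\infty$, and $\|\hat v_k\|\le B$ on $M$ for every $k$.
\end{assumption}

\begin{assumption}[Estimation error in expectation]\label{A:meanerror}
$\|\hat v_k-v_{t_k}\|_{L^2(\pi_{t_k})}\le\eps$ for every $k$.\footnote{Assumption 6 of GBM prints $\eps$ as the bound on the \emph{squared} norm, while their proof uses $\eps^2$. We follow the proof. For the literal reading, replace $\eps$ by $\sqrt\eps$ in Theorem~\ref{thm:general}.}
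\end{assumption}

\begin{theorem}\label{thm:general}
Let Assumptions \ref{A:geometry} and \ref{A:mean}--\ref{A:meanerror} hold, and put
\[
\mathsf C=\tfrac12\bigl[S(L^{v,t}+BL^{v,x})+\Ldt+B\Ldx\bigr]+dL_RB^2 .
\]
Then, for every step size $h=T/N$,
\[
\TV(\pi_T,\hat\pi_T)\le h(\mathsf C+6H^2)+S\eps+\ediv .
\]
\end{theorem}

The manifold need not be Hadamard. Theorem 2 of GBM assumes $\ediv\le\eps$ and $\|\nabla\hat v_k\|_\op\le L^{\hat v,x}$, and it identifies $B$ with $L^v$ up to a constant factor. With $B=L^v$ we have $\mathsf C\le\CLip$, so our bound is at most
\[
h\CLip+(S+1)\eps+6hd(L^{\hat v,x})^2 .
\]
The first two terms are within their bound. The third is the second correction above, and Appendix~\ref{ex:plane} shows that it cannot be omitted here either.

\begin{remark}\label{rem:local}
The proof bounds each step separately, using only the constants on that step. On an arbitrary grid with steps $h_k$ it therefore gives
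\[
\TV(\pi_T,\hat\pi_T)\le\sum_k\bigl[h_k^2(\mathsf C_k+6H_k^2)+h_k(S_k\eps_k+\eps_{\mathrm{div},k})\bigr],
\]
where the subscript $k$ denotes constants valid on $[t_k,t_{k+1}]$.
\end{remark}

\begin{remark}
If one grants the regularity estimates of GBM for their two examples, the term $H^2$ does not change the powers of $d$ and $1-T$ in their iteration complexities. On the sphere, the proof of their Lemma D.10 splits $\nabla v_t$ into a map of operator norm $O(1/(1-t))$ and an average of rank-one maps of mean norm $O(d/(1-t))$. Hence $H_k^2=O(d^2/(1-t_k)^2)$ for $\eps\le1$, which is dominated by their $\Ldt\asymp d^2/(1-t_k)^3$. On $\mathrm{SPD}(n)$, their estimates give $H^2=O(d^{16}/(1-T)^2)$, against a stated complexity factor $d^{24}/(1-T)^3$.
\end{remark}

\section{Proof Sketch and Intermediate Results}

Later Euler steps cannot increase a TV error, so it suffices to study one step started from the exact law. Fix $k$ and write
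\[
b=\hat v_k,\qquad F_s(x)=\Exp_x\bigl(sb(x)\bigr),\qquad \Lambda=6H^2+dL_RB^2 .
\]
The curve $s\mapsto F_s(x)$ is a geodesic of speed at most $B$.

\subsection{The Jacobian of One Step}

The first result says that the Euler map changes volume at nearly the rate $\Div b$.

\begin{lemma}\label{lem:jacobian}
Let Assumptions \ref{A:geometry} and \ref{A:learned} hold, and let $h^2\Lambda<1$. For $0\le s\le h$, the map $F_s$ is a $C^1$ diffeomorphism of $M$, and its Jacobian $J_s$ satisfies
\[
|\partial_s\log J_s-\Div b|\le2\Lambda s .
\]
\end{lemma}

The condition $h^2\Lambda<1$ does not appear in the theorems, because their bounds are at least $1$ when it fails.

\subsection{Discretization Analysis}

\begin{proposition}\label{prop:step}
Under the hypotheses of Theorem~\ref{thm:general},
\[
\TV\bigl((F_h)_\#\pi_{t_k},\,\pi_{t_{k+1}}\bigr)\le h^2(\mathsf C+6H^2)+h(S\eps+\ediv).
\]
\end{proposition}

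To prove this, we pull $\pi_{t_k+s}$ back by $F_s$ and obtain a density $\rho_s$. An exact step would leave $\rho_s$ constant in $s$. Its logarithmic derivative is a velocity error paired with the score, plus a divergence error. We bound both errors by integrating along the Euler geodesic. The resulting bounds at time $s$ involve all earlier times $r$, and the assumptions control the term at time $r$ only under $\rho_r$. We therefore integrate against a damped weight $m_s$ that lies below every $\rho_r$ with $r\le s$. The mass lost by this weight bounds the TV error.

\appendix

\section{Proof of the Main Theorems}\label{app:proof}

\subsection{Proof of Lemma \ref{lem:jacobian}}

Fix $x$ and put $\kappa=dL_RB^2$. Let $Y(s)$ be the matrix of $(dF_s)_x$ in a parallel orthonormal frame along $s\mapsto F_s(x)$. By (G1),
\[
Y''+\mathcal RY=0,\qquad Y(0)=I,\qquad Y'(0)=\nabla b(x),
\]
where $\mathcal Ru=R(u,\dot F_s)\dot F_s$. The matrix $\mathcal R$ has operator norm at most $L_RB^2$ and rank at most $d-1$. Since $\sqrt{d-1}\le d/2$, we have $\|\mathcal R\|_\Fr\le\kappa/2$ and $|\tr\mathcal R|\le\kappa$. As long as $Y$ is invertible, $U=Y'Y^{-1}$ satisfies
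\begin{equation}\label{eq:riccati}
U'=-U^2-\mathcal R,\qquad U(0)=\nabla b(x),\qquad (\log\det Y)'=\tr U .
\end{equation}

We may assume $\|U(0)\|_\Fr<H$, by increasing $H$ slightly and passing to the limit at the end. Let $s_*\in(0,h]$ be maximal such that $Y(r)$ is invertible and $\|U(r)\|_\Fr<H+\Lambda r$ for all $r<s_*$. For $0<s\le s_*$ we have $\det Y(s)=\exp\int_0^s\tr U>0$, and
\[
Q(s):=\int_0^s\Bigl(\|U\|_\Fr^2+\frac\kappa2\Bigr)dr
\le\int_0^s\Bigl(3H^2+\frac32\Lambda^2r^2+\frac\kappa2\Bigr)dr
=\frac{\Lambda s}2(1+\Lambda s^2)<\Lambda s .
\]
Both $\|U^2\|_\Fr$ and $|\tr U^2|$ are at most $\|U\|_\Fr^2$. Integrating \eqref{eq:riccati} thus gives
\[
\|U(s)\|_\Fr\le H+Q(s)<H+\Lambda s,\qquad |\tr U(s)-\Div b(x)|\le2Q(s)\le2\Lambda s .
\]
The first inequality forces $s_*=h$, by continuity. The second is the asserted bound, because $J_s(x)=\det Y(s)$.

In particular, $F_s$ is a local diffeomorphism. It is proper, since $M$ is complete and no point moves farther than $sB$. It is homotopic to $F_0=\mathrm{id}$, so it is surjective on fundamental groups. By (G2) it is a covering with one sheet, hence a diffeomorphism. \qed

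\subsection{Proof of Proposition \ref{prop:step}}

Since $\mathsf C+6H^2\ge\Lambda$ and $\TV\le1$, we may assume $h^2\Lambda<1$, and Lemma~\ref{lem:jacobian} applies. Shift time so that $t_k=0$. The density of $(F_s^{-1})_\#\pi_s$ is
\[
\rho_s=(p_s\circ F_s)\,J_s,\qquad\text{so}\qquad
\TV\bigl((F_h)_\#\pi_0,\pi_h\bigr)=\int_M(\rho_0-\rho_h)_+ .
\]
Where $\rho_s>0$, the chain rule and \eqref{eq:continuity} give
\begin{equation}\label{eq:lambda}
\lambda_s:=\partial_s\log\rho_s=\bigl\langle(\grad\log p_s)\circ F_s,\,e_s\bigr\rangle+\delta_s,
\end{equation}
where $e_s=\dot F_s-v_s\circ F_s$ and $\delta_s=\partial_s\log J_s-(\Div v_s)\circ F_s$.

\paragraph{The two errors.}
The velocity $\dot F_s$ is parallel along its geodesic and has norm at most $B$. Differentiate $v$ and $\Div v$ along this geodesic, and use Lemma~\ref{lem:jacobian} for $\partial_s\log J_s$. This gives
\begin{align}
\|e_s\|&\le\|b-v_0\|+\int_0^s\bigl(\|\partial_tv_r\|+B\|\nabla v_r\|_\op\bigr)\circ F_r\,dr,\label{eq:e}\\
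|\delta_s|&\le|\Div(b-v_0)|+2\Lambda s+\int_0^s\bigl(|\partial_t\Div v_r|+B\|\grad\Div v_r\|\bigr)\circ F_r\,dr.\label{eq:delta}
\end{align}

\paragraph{The damped weight.}
Define
\[
m_s=\rho_0\exp\Bigl(-\int_0^s|\lambda_r|\,dr\Bigr).
\]
This is nonincreasing in $s$ and is at most $\rho_0\exp\int_0^s\lambda_r\,dr=\rho_s$. If $s\mapsto\rho_s(x)$ has a zero, we set $m_s(x)$ and all products with it equal to $0$ from the first zero onwards. This keeps $m_s(x)$ continuous in $s$. Thus $m_s\le\rho_r$ for all $r\le s$, and a change of variables gives
\begin{equation}\label{eq:domination}
\|g\circ F_r\|_{L^q(m_s)}\le\|g\|_{L^q(\pi_r)}\qquad(r\le s,\quad q=1,2)
\end{equation}
for every measurable $g$. Also $m_0=\rho_0$ and $m_h\le\min(\rho_0,\rho_h)$, so
\begin{equation}\label{eq:loss}
(\rho_0-\rho_h)_+\le m_0-m_h=\int_0^hm_s|\lambda_s|\,ds .
\end{equation}

\paragraph{Integration.}
Take the $L^2(m_s)$ norm in \eqref{eq:e} and the $L^1(m_s)$ norm in \eqref{eq:delta}. Minkowski's inequality and \eqref{eq:domination} yield
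\[
\|e_s\|_{L^2(m_s)}\le\eps+s(L^{v,t}+BL^{v,x}),\qquad
\|\delta_s\|_{L^1(m_s)}\le\ediv+s(2\Lambda+\Ldt+B\Ldx).
\]
By \eqref{eq:domination} again, the score factor in \eqref{eq:lambda} has $L^2(m_s)$ norm at most $S$. The Cauchy--Schwarz inequality now gives
\[
\int_Mm_s|\lambda_s|\le S\|e_s\|_{L^2(m_s)}+\|\delta_s\|_{L^1(m_s)}\le S\eps+\ediv+2s(\mathsf C+6H^2).
\]
Integrate over $s\in[0,h]$ and apply \eqref{eq:loss}. \qed

\subsection{Main Theorems}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $F_h$ be the Euler map of step $k$. We have $\hat\pi_{t_{k+1}}=(F_h)_\#\hat\pi_{t_k}$, and pushforward does not increase TV. Hence
\[
\TV(\hat\pi_{t_{k+1}},\pi_{t_{k+1}})\le\TV(\hat\pi_{t_k},\pi_{t_k})+\TV\bigl((F_h)_\#\pi_{t_k},\pi_{t_{k+1}}\bigr).
\]
Sum over $k$, using Proposition~\ref{prop:step}, $\hat\pi_0=\pi_0$ and $Nh\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compact}]
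Assumptions \ref{A:uniform} and \ref{A:uniformerror} imply Assumptions \ref{A:mean}--\ref{A:meanerror} with $B=L^v+\eps$. Expanding $\mathsf C$ gives
\[
\mathsf C\le\CLip+\eps\bigl(SL^{v,x}+\Ldx+2dL_RL^v\bigr)+\eps^2dL_R .
\]
Since $h\le1$, Theorem~\ref{thm:general} gives \eqref{eq:compact}. The bounds on $\ediv$ and $H$ follow from $|\tr A|\le d\|A\|_\op$ and $\|A\|_\Fr^2\le d\|A\|_\op^2$. They give \eqref{eq:compact2}, because $(L^{v,x}+\eps)^2\le2(L^{v,x})^2+2\eps^2$.
\end{proof}

\section{Necessity of the Two Corrections}\label{app:examples}

Each example below uses the population field of the independent coupling and meets the step size inequalities in Lemma 5.2 of GBM. In the first two, $\pi_0=\pi_1$ is uniform. Invariance under isometries then makes every $\pi_t$ uniform and forces $v\equiv0$. So $S$ and all constants in Assumption~\ref{A:uniform} vanish, and \eqref{eq:printed} reads
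\begin{equation}\label{eq:printed0}
\TV(\pi_T,\hat\pi_T)\le\eps+\eps^2dL_R .
\end{equation}
In these two examples we take a single step, $h=T=1/2$. When $F_h$ is a diffeomorphism, the left side equals $\frac12\mathbb E|1-J_h|=\mathbb E(1-J_h)_+$, with expectation under the uniform law.

\subsection{Example: Hypersphere}\label{ex:sphere}

On the unit sphere of dimension $d$, let $f$ be the first ambient coordinate and let $\hat v_0=\eps\grad f$. Then $\|\hat v_0\|\le\eps$ and $\nabla\hat v_0=-\eps fI$, so Assumption~\ref{A:uniformerror} holds. For fixed $d$ and $\eps\to0$, Lemma~\ref{lem:jacobian} gives $J_h=1-\frac12\eps d\,f+O(\eps^2)$. Hence
\[
\TV(\pi_T,\hat\pi_T)=\tfrac14\,\eps\,d\,\mathbb E|f|+O(\eps^2).
\]
Since $d\,\mathbb E|f|\sim\sqrt{2d/\pi}$, this contradicts \eqref{eq:printed0} for large $d$ and small $\eps$. Adding $6hH^2=O(\eps^2)$ to the right side does not help.

\subsection{Example: Flat Torus}\label{ex:torus}

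The field $w(z)=(\sin z_2,\sin z_1)$ on $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$ is divergence-free, and $\|\nabla w\|_\op\le1$. On $M=(\mathbb T^2)^n$, take $\eps=1/10$ and
\[
\hat v_0(x)=\frac{\eps}{2n}\bigl(w(2nx^{(1)}),\dots,w(2nx^{(n)})\bigr).
\]
Assumption~\ref{A:uniformerror} holds and $\ediv=0$. The Euler map is a product of diffeomorphisms of $\mathbb T^2$, and
\[
J_h=\prod_{j=1}^n\bigl(1-h^2\eps^2\cos Z_j\cos Z_j'\bigr),
\]
where all the angles $Z_j,Z_j'$ are independent and uniform. The factors are positive and nonconstant, with mean one, so their logarithms have negative mean. By the law of large numbers, $J_h\to0$ in probability as $n\to\infty$. Thus $\TV(\pi_T,\hat\pi_T)\to1$, while the right side of \eqref{eq:printed0} is $1/10$.

The same field also shows that $H^2$ cannot be replaced by a quantity that vanishes with the learning error, under \eqref{eq:continuity} and Assumptions \ref{A:geometry}--\ref{A:uniformerror} alone. Take $v_t=\hat v_0$ for all $t$, with $p_t$ uniform. Then \eqref{eq:continuity} holds, the learning error is zero, $\CLip=0$, and the TV error is unchanged. This last $v$ does not come from the independent coupling. We have not determined whether that coupling allows $H^2$ to be absorbed into $\CLip$ when the learning error is exactly zero.

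\subsection{Example: Euclidean Plane}\label{ex:plane}

Let $M=\mathbb R^2$, $\pi_0=\pi_1=\mathcal N(0,I)$ and $T=1/2$. Then $\pi_t=\mathcal N(0,\sigma(t)^2I)$ with $\sigma(t)^2=t^2+(1-t)^2$, and $v_t(x)=x\,\sigma'(t)/\sigma(t)$. Also $S=2$. Write $\sigma_k=\sigma(t_k)$ and take $N$ even. Let $\chi(x)=\phi(x/D)\,x$, where $\phi$ is a smooth compactly supported cutoff equal to $1$ on the unit ball. With $w$ as above, set
\[
\hat v_k(x)=\frac{\sigma_{k+1}-\sigma_k}{h\sigma_k}\,\chi(x)+(-1)^k\sigma_{k+1}\sqrt h\;w\Bigl(\frac{x}{h\sigma_k}\Bigr).
\]
Given $\eps>0$, fix $D$ so large that $\mathbb P(\|x_0\|>D-1)\le\eps$ and that, for all small $h$, Assumption~\ref{A:meanerror} holds and $\ediv\le\eps$. As $h\to0$, we have $\|\nabla\hat v_k\|_\op=O(h^{-1/2})$, while $\hat v_k$ and $\grad\Div\hat v_k$ stay bounded. The constants in Assumptions 4 and 5 of GBM are upper bounds, so we may use the same ones for $v$ and $\hat v$. Then $h\CLip=O(\sqrt h)$, and their Theorem 2 would give $\limsup_{h\to0}\TV(\pi_T,\hat\pi_T)=O(\eps)$ with an absolute constant.

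Suppose $\|x_0\|\le D-1$. By induction, the iterates remain in the ball of radius $D$, and $z_k=x_k/(h\sigma_k)$ satisfies
\[
z_{k+1}=z_k+(-1)^k\sqrt h\,w(z_k).
\]
Two consecutive steps send $z$ to $z-h\nabla_ww(z)+O(h^{3/2})$. Hence $z_N=\Phi(z_0)+O(\sqrt h)$ uniformly, where $\Phi$ is the time-$\frac14$ flow of
\[
-\nabla_ww=-(\sin z_1\cos z_2,\ \cos z_1\sin z_2).
\]
The origin is a sink of this field, so $\Phi$ does not preserve the uniform law $\mu$ on $\mathbb T^2$. Put $c=\TV(\Phi_\#\mu,\mu)>0$. Modulo $2\pi$, the laws of $z_0$ and of $X_T/(h\sigma_N)$ both tend to $\mu$. Since TV is lower semicontinuous under weak convergence,
\[
\liminf_{h\to0}\TV(\pi_T,\hat\pi_T)\ge c-\eps .
\]
The constant $c$ does not depend on $\eps$, so this is a contradiction for small $\eps$.

\end{document}
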